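# Stability threshold for replica symmetry in the self-consistent screening approximation of the random field O(N) model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which numbers of components $N$ and dimensions $d$ the replicon operator of the random field $O(N)$ model is unstable, at next-to-leading order of the 2PI $1/N$ expansion. For the scale-invariant solution with dimensional-reduction exponents in $4<d<6$, we prove that the operator is nonnegative if and only if $N\ge N_c(d)$. The threshold solves an explicit equation, tends to $6+4\sqrt2$ as $d\to4$, and vanishes near $d=6$. We also treat the lattice equations of the same approximation in $d=3,4,5$. For $N$ above an absolute constant, they have a replica symmetric solution with positive replicon for every coupling, every disorder strength and every correlation length $\xi\ge1$. Within this approximation, the reported large $N$ conflict between the replicon criterion and the functional renormalization group therefore disappears.

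## I. Introduction

A quenched random field changes the critical behavior of a ferromagnet in a way that perturbation theory does not always capture. To all orders, the exponents in dimension $d$ are those of the pure system in dimension $d-2$ [1]. This "dimensional reduction" (DR) fails for the three-dimensional Ising model [2]. Two explanations of the failure have been developed within the replica method.

The first is spontaneous replica symmetry breaking, signaled by a negative mode of the replicon operator [3]. For the random field $O(N)$ model it rests on Bray's self-consistent screening approximation (SCSA) [4], which is the next-to-leading order of the $1/N$ expansion of the two-particle irreducible (2PI) effective action. Mézard and Young [5] reported that the replica symmetric (RS) critical solution is unstable already at order $1/N$. Mézard and Monasson [6] found numerically an instability at finite correlation length for $N=1$, $d=3$. De Dominicis, Orland and Temesvari [7] argued variationally that such an instability precedes the ferromagnetic transition whenever $d<6$, including at large $N$ (see also Ref. [8]).

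The second explanation comes from the functional renormalization group (FRG), in which replica symmetry is broken explicitly and DR fails through a cusp in the renormalized disorder. This happens only below a line in the $(d,N)$ plane, running from $N\simeq18$ at $d=4$ to $d\simeq5.1$ at $N=1$ [9,10].

Mouhanna and Tarjus [11] showed that the operator which detects a cusp is the replicon itself. They noted that the two sets of results then conflict at large $N$. Sakamoto, Mukaida and Itoi [12] had also noted a disagreement with Ref. [5], after finding the $N=\infty$ saddle point stable against a local random anisotropy. Their Hessian, however, does not contain the nonlocal $1/N$ kernel to which the instability is attributed.

The identity of Ref. [11] suggests a question that does not seem to have been asked: does this kernel have its own stability line in the $(d,N)$ plane? We show that it does. Theorem 1 determines the line for the scale-invariant DR solution in $4<d<6$. Theorem 2 constructs stable solutions of the lattice equations in $d=3,4,5$ at large $N$, for every $\xi\ge1$ and without any scaling hypothesis. Both theorems concern the SCSA equations, not the underlying spin model.

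The method for Theorem 1 is that used for sharp Hardy inequalities [13]. Loss of stability through the merging of two exponents is known in other large $N$ theories [14], and Benedetti [15] has related it to the Hessian of the 2PI action.

Section II recalls the equations and Section III their critical solution. The two theorems are in Section IV, and Section V compares them with earlier work. Appendices A and B contain the proof of Theorem 2.

## II. 2PI equations and replicon operator

We consider the replicated action

$$
\int_x\Big\{\frac12\sum_a\Big[(\partial\boldsymbol\chi_a)^2+m^2\boldsymbol\chi_a^2+\frac{u}{2N}(\boldsymbol\chi_a^2)^2\Big]-\frac\Delta2\sum_{a,b}\boldsymbol\chi_a\cdot\boldsymbol\chi_b\Big\}
$$

at zero magnetization, with $u,\Delta>0$. Let $G(q)$ and $H(q)$ be the connected and disconnected propagators. In the notation of Ref. [11], $G=\widehat G$, $H=\widetilde G$ and $u=\lambda/6$. We set $g=2/N$, treat $N>0$ as a real parameter, and write $*$ for convolution with measure $d^dq/(2\pi)^d$.

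The RS Schwinger-Dyson equations of the SCSA are [6,11]

$$
G^{-1}=\varepsilon+m^2+u\int_q(G+H)+gS,\qquad G^{-2}H=\Delta+g\,W*H, \tag{1}
$$

where

$$
V^{-1}=u^{-1}+G*G+2\,G*H,\qquad W=V^2\,(H*H),\qquad S=V*(G+H)-W*G. \tag{2}
$$

In the continuum $\varepsilon=q^2$. On the lattice $\varepsilon=\sum_i4\sin^2(q_i/2)$, and momenta belong to the torus $[-\pi,\pi]^d$.

The replicon operator, given in Eq. (9) of Ref. [6] and in Appendix A of Ref. [11], is

$$
\Lambda\psi=G^{-2}\psi-g\,\mathcal B\psi,\qquad \mathcal B\psi=W*\psi+2\,H*\big[V^2\,(H*\psi)\big]. \tag{3}
$$

We write $G\Lambda G=1-K$, with $K=g\,G\mathcal BG$ acting on $L^2$. The kernel of $K$ is symmetric and nonnegative, so the top of its spectrum is $\|K\|$. We call a solution *stable* if $\Lambda\ge0$, that is, if $\|K\|\le1$.

Upper bounds will come from the Schur test. For any positive function $\psi$,

$$
g\,\mathcal B\psi\le k\,G^{-2}\psi\ \text{ pointwise}\quad\Longrightarrow\quad\|K\|\le k. \tag{4}
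$$

To see this, set $f=\psi/G$, so that $Kf\le kf$. Then insert $2|\phi(q)\phi(q')|\le\phi(q)^2f(q')/f(q)+\phi(q')^2f(q)/f(q')$ into $\langle\phi,K\phi\rangle$. The function $f$ need not be square integrable.

## III. Replica symmetric solution at criticality

Let $4<d<6$. Noninteger dimensions are understood, as usual, through the integration of radial functions. The scaling equations are obtained by dropping the bare terms $\varepsilon,\Delta,u^{-1}$ and the thermal terms $G*G$, $V*G$, all of which are subleading at small momentum:

$$
G^{-1}=g\,[S-S(0)],\qquad G^{-2}H=g\,W*H,\qquad V^{-1}=2\,G*H,\qquad S=V*H-W*G. \tag{5}
$$

The subtraction is made under the integral sign, after angular averaging. The DR solution [4,5] has $G\propto|q|^{-2+\eta}$ and $H\propto|q|^{-4+\eta}$, and the integrals converge for $0<\eta<(6-d)/2$. The two amplitudes cancel from Eq. (5) and from $K$, so we set them to one. We rederive the relation between $N$ and $\eta$ in a form that shows its monotonicity.

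Introduce

$$
\mu=\frac d2,\qquad\sigma=\frac{d-4}2,\qquad h=\frac\eta2,\qquad v(x)=\frac{\Gamma(\mu-x)}{\Gamma(x)}.
$$

Then $v(\mu-x)=1/v(x)$ and $v(x)=x(\mu-x-1)\,v(x+1)$. We use the standard formula

$$
|q|^{-2a}*|q|^{-2b}=C(a,b)\,|q|^{d-2a-2b},\qquad C(a,b)=(4\pi)^{-\mu}\,v(a)\,v(b)\,v(d-a-b). \tag{6}
$$

It holds when $a$, $b$ and $d-a-b$ have real parts below $\mu$. Its continuation to $\mu<d-a-b<\mu+1$ gives the integral subtracted at $q=0$.

Take $a=1-h$ and $b=\mu-2a-1$. Equation (6) and the recurrence for $v$ give

$$
V=\frac{|q|^{-2b}}{2C(a,a+1)},\qquad W=-\frac ba\,\frac V{q^2}.
$$

The powers of $|q|$ in Eq. (5) then match, and its first two equations become

$$
N\,C(a,a+1)=C(b,a+1)+\frac ba\,C(b+1,a),\qquad N\,C(a,a+1)=-\frac ba\,C(b+1,a+1).
$$

By the recurrence, both right-hand sides equal $(4\pi)^{-\mu}\,b\,(d-a-b-2)\,v(a+1)\,v(b+1)\,v(d-a-b-1)$. A single condition remains:

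$$
N=\frac{2(1-\sigma-2h)}{1-h}\cdot\frac{\Gamma(h)\,\Gamma(2\sigma+2h)}{\Gamma(\sigma+h)\,\Gamma(\sigma+2h)}\cdot\frac{\Gamma(1-h)\,\Gamma(2-2h)}{\Gamma(2+\sigma-h)\,\Gamma(1-\sigma-2h)}. \tag{7}
$$

Each of the three factors decreases on $0<h<(1-\sigma)/2$. This is clear for the first. With $\Psi=\Gamma'/\Gamma$, the logarithmic derivatives of the other two are

$$
\int_0^\sigma\big[2\Psi'(\sigma+2h+t)-\Psi'(h+t)\big]dt,\qquad\int_0^{1+\sigma}\big[\Psi'(1-h+t)-2\Psi'(1-\sigma-2h+t)\big]dt.
$$

Both are negative, because $\Psi'$ is positive and decreasing and $2\Psi'(2x)<\Psi'(x)$. The right-hand side of Eq. (7) runs from $\infty$ to $0$. Every $N>0$ therefore determines exactly one $\eta$.

## IV. Stability of the replica symmetric solution

### A. Spectrum of the critical kernel

At the DR solution $K$ commutes with dilations, so we apply it to powers. Define

$$
w_0=\frac\sigma2,\qquad c_1=\frac\sigma2+h,\qquad c_2=\frac{3\sigma}2+2h,\qquad F_j(w)=\frac{v(c_j+w)\,v(c_j-w)}{v(c_j)^2}.
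$$

Note that $w_0<c_1$ and $2c_1<c_2<\mu/2$. For $|\mathrm{Re}\,w|<c_1$ let $f_w=|q|^{-\mu+2w}$ and $\psi_w=Gf_w=|q|^{-2(\mu-c_1-w)}$. All the convolutions in $\mathcal B\psi_w$ converge absolutely, and Eq. (6) gives their dependence on $w$:

- The coefficient of $W*\psi_w$ is proportional to $v(\mu-c_1-w)\,v(\mu-c_1+w)$, hence to $1/F_1(w)$.
- The function $V^2(H*\psi_w)$ is proportional to $v(\mu-c_1-w)\,v(c_2+w)\,|q|^{-2(c_2-w)}$. Its convolution with $H$ adds the factor $v(c_2-w)\,v(\mu-c_1+w)$. The total is proportional to $F_2(w)/F_1(w)$.

The constants are fixed at $w=w_0$, where $\psi_{w_0}=H$. There Eq. (5) shows that the two terms of $K$ act as multiplication by $1$ and $2$. Thus

$$
Kf_w=k(w)f_w,\qquad k(w)=\frac{F_1(w_0)}{F_1(w)}\left[1+2\,\frac{F_2(w)}{F_2(w_0)}\right]. \tag{8}
$$

The Schur test with $\psi_0$ gives $\|K\|\le k(0)$. Conversely, multiply radial functions by $|q|^\mu$ and use the variable $\ln|q|$. Then $K$ becomes convolution on $L^2(\mathbb R)$ with a nonnegative function of integral $k(0)$, and such a convolution has norm $k(0)$. Therefore

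$$
\|K\|=k(0)=F_1(w_0)+2\,\frac{F_1(w_0)}{F_2(w_0)}. \tag{9}
$$

### B. The stability line

**Theorem 1.** *Let $4<d<6$ and consider the DR solution of the scaling equations (5). There is a dimension $d_0\in(4,6)$ with the following properties.*

1. *For $d<d_0$, Eq. (7) and the condition $k(0)=1$ determine a unique $N_c(d)>0$. The solution is stable if and only if $N\ge N_c(d)$.*
2. *For $d\ge d_0$ the solution is stable for every $N>0$, and we set $N_c(d)=0$.*
3. *As $d\to4$, $N_c(d)\to6+4\sqrt2$.*

*Proof.* The identity $\Gamma(c)^2/[\Gamma(c+w)\Gamma(c-w)]=\prod_{n\ge0}[1-w^2/(c+n)^2]$ gives

$$
\ln F_j(w)=-\int_{c_j}^{\mu-c_j}\omega(c,w)\,dc,\qquad\omega(c,w)=\sum_{n\ge0}\frac{2w^2}{(c+n)\,[(c+n)^2-w^2]}. \tag{10}
$$

Write $\omega(c)=\omega(c,w_0)$. Its summand $s(x)=2w_0^2/[x(x^2-w_0^2)]$ is positive and decreasing for $x>w_0$, and $s(2x)\le s(x)/8$. Grouping the terms of $\omega(2c)$ in pairs gives $\omega(2c)\le\omega(c)/4$. Since $2c_1<c_2<\mu-c_2$,

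$$
\partial_h\ln F_2(w_0)=2\omega(c_2)+2\omega(\mu-c_2)\le4\omega(2c_1)\le\omega(c_1)<\omega(c_1)+\omega(\mu-c_1)=\partial_h\ln F_1(w_0).
$$

Both terms of Eq. (9) thus increase strictly with $h$. By Section III, $\|K\|$ decreases strictly with $N$.

As $N\to\infty$ we have $c_1\to w_0$. Then $F_1(w_0)\to0$ while $F_2(w_0)$ has a positive limit, so $\|K\|\to0$. As $N\to0$ we have $c_1\to1/2$ and $c_2\to\mu/2$, so

$$
\|K\|\longrightarrow3\exp\Big[-\int_{1/2}^{3/2+\sigma}\omega(c,\sigma/2)\,dc\Big].
$$

The interval and the integrand both grow with $\sigma$. The integral vanishes at $\sigma=0$ and diverges as $\sigma\to1$. This limit of $\|K\|$ therefore decreases from $3$ to $0$, and equals $1$ at a single dimension $d_0$. This proves statements 1 and 2.

For statement 3, put $h=\sigma x$ and let $\sigma\to0$ at fixed $x>0$. Equations (7) and (10) give

$$
N\to2+\frac1x,\qquad F_1(w_0)\to1-\frac1{(1+2x)^2},\qquad F_2(w_0)\to1-\frac1{(3+4x)^2}.
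$$

Expressed in terms of the limiting value of $N$,

$$
1-\|K\|\longrightarrow\frac{(N-1)(N^2-12N+4)}{N^3}. \tag{11}
$$

For $N>2$ this changes sign only at $N=6+4\sqrt2$. Monotonicity in $h$ at each $\sigma$ implies convergence of the thresholds. ∎

Numerical evaluation of Eqs. (7) and (9) gives the following values. The line crosses $N=1$ slightly below $d=5.2$.

| $d$ | $4^+$ | $4.5$ | $5$ | $5.2$ | $d_0\simeq5.6$ |
|---|---|---|---|---|---|
| $N_c(d)$ | $11.66$ | $6.1$ | $2.0$ | $0.92$ | $0$ |

The instability below the line survives a small mass and a cutoff. Let $N<N_c(d)$, and suppose that a sequence of positive solutions of Eq. (1) approaches the DR solution. By this we mean that, for some $L_n\to\infty$ and $a_n,b_n>0$,

$$
a_nG_n(q/L_n)\to G(q),\qquad b_nH_n(q/L_n)\to H(q),\qquad \frac{V_n(q/L_n)}{a_nb_nL_n^d}\to V(q)
$$

almost everywhere. These rescalings change $K_n$ only by a unitary dilation. Choose $\phi\ge0$ of compact support with $\langle\phi,K\phi\rangle>\|\phi\|^2$. All integrands are nonnegative, so Fatou's lemma gives $\liminf\|K_n\|>1$. Below the line, no sequence of stable solutions can approach the DR solution in this sense.

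### C. Stability on the lattice

Above the line, Theorem 1 does not exclude a negative mode at the scale of the mass, of the cutoff, or of the crossover to the critical regime. The bound state proposed in Ref. [7] is of the last kind. We therefore return to Eq. (1) with all its terms.

The correlation length is defined by $\xi^2=\partial_1^2G^{-1}(0)/[2G^{-1}(0)]$. A lattice solution will mean a pair $G,H$ of smooth positive functions with the symmetry of the cube.

**Theorem 2.** *There are absolute constants $N_0$ and $C_0$ with the following property. Let $d\in\{3,4,5\}$, $N\ge N_0$, $u>0$, $\Delta>0$ and $1\le\xi<\infty$. Then, for some $m^2$, the lattice equations (1) have a solution with correlation length $\xi$ and*

$$
\Lambda\ \ge\ \Big(1-\frac{C_0}N\Big)\,G^{-2}\ \ge\ \frac12\,G^{-2}. \tag{12}
$$

*At fixed $N,u,\Delta$, the bound persists along every $C^3$-continuous branch of solutions that contains this one and has $1\le\xi<\infty$. For $d=5$, the bare mass $m^2$ stays bounded and $G(0)$ diverges as $\xi\to\infty$.*

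The last statement shows that in $d=5$ these solutions reach a ferromagnetic critical point at finite $m^2$.

Theorem 2 does not follow from an expansion about $N=\infty$, because the expansion parameter $(\ln\xi)/N$ is unbounded. The proof instead treats the field and disorder renormalizations as unknown slowly varying functions, which cancel from the bound on $K$. Appendix A constructs the solution and Appendix B proves Eq. (12).

## V. Discussion

### A. Earlier arguments for an instability

At the DR solution one has $\Lambda H=-2G^{-2}H$ for every $N$, since $k(w_0)=3$. This looks like a negative mode, but it is not one for $d>4$. The radial spectrum comes from imaginary $w$, whereas $w_0=(d-4)/4$ is real and positive. By Eq. (4), this identity only yields the upper bound $\|K\|\le3$.

The screened variational bound of Ref. [7], Eq. (5.17) of its arXiv version, is negative because it is evaluated at a stationary point in the size $R$ of the trial function. The existence of that point is assumed. In their stationarity condition (5.16), the kinetic term is a constant times $R^{-4+2\eta}$. Screening bounds the attractive terms by a constant times $R^{-4+2\eta}/N$, uniformly in $R$. For a fixed, rapidly decaying trial shape and large $N$ there is thus no stationary point. The numerical instability of Ref. [6], at $N=1$ and $d=3$, lies outside both theorems.

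Theorem 2 also controls the spin-glass susceptibility of the approximation [7,11]:

$$
\chi_{SG}=\langle G,(1-K)^{-1}G\rangle\le2\int_qG^2 .
$$

By Eq. (A2), the right-hand side is at most a constant times $\chi_{FM}=G(0)$, and in $d=5$ it stays bounded as $\xi\to\infty$. This is a large $N$ counterpart, within the SCSA, of the inequality $\chi_{SG}\le\chi_{FM}$ for the random field Ising model [16]. That inequality also warns against reading the small $N$ instability as a true spin-glass transition.

### B. Comparison with the functional renormalization group

Under the regularity assumptions of Ref. [11], a strictly positive replicon excludes a linear cusp. The SCSA and the FRG therefore agree at large $N$.

Their behavior at the threshold is also similar. The integrand in Eq. (10) increases with $w^2$, and the integration interval for $F_2$ lies inside that for $F_1$. Hence $k$ increases strictly with $w^2$, from $0$ at $w^2=-\infty$ to $3$ at $w^2=w_0^2$. In this range the equation $\Lambda\psi_w=0$ has a single pair of roots $\pm w$. They are real above $N_c$, merge at $N_c$, and are imaginary below it. In the FRG, the DR fixed point likewise disappears by merging with a second fixed point [10].

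The two lines are comparable but distinct. At $d=4$ we find $N_c\simeq11.66$ against $18$, and at $N=1$ we find $d\simeq5.2$ against $5.1$. The SCSA omits terms of order $1/N^2$, so equality is not expected, and the closeness at $N=1$ may be partly accidental.

Two points remain open within the approximation. We have not shown that the lattice solutions converge to the DR solution, nor that in $d=5$ Theorem 2 extends down to $N_c(5)$.

## Appendix A: Construction of the lattice solution

In both appendices $d\in\{3,4,5\}$. The constants in $\lesssim$ and $\asymp$ depend only on $d$.

### 1. Slowly varying renormalizations

Let $\kappa=1/\xi\le1$ and $r(q)=[\kappa^2+\varepsilon(q)]^{1/2}$. On the cube $[-\pi,\pi]^d$,

$$
r\asymp\kappa+|q|,\qquad|\partial^\alpha r|\lesssim r^{1-|\alpha|}\quad(|\alpha|\le3),\qquad|r(q)-r(q-p)|\le\sqrt{\varepsilon(p)}\le r(p).
$$

We parametrize the propagators by two functions $Z$ and $D$:

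$$
E=G^{-1}=r^2Z,\qquad H=D/E^2 .
$$

Let $q_0=(\pi,\dots,\pi)$. Let $U$ be the set of pairs $(Z,D)$ of positive, cubic-symmetric $C^3$ functions on the torus such that, for $1\le|\alpha|\le3$,

$$
|\partial^\alpha Z|<\theta Zr^{-|\alpha|},\quad|\partial^\alpha D|<\theta Dr^{-|\alpha|},\quad|Z(q_0)-1|<\theta,\quad|D(q_0)/\Delta-1|<\theta. \tag{A1}
$$

For $|p|\le|q|$, join $q$ to $p$ by moving radially to the sphere of radius $\min(|p|,\pi)$, then along a great circle, then radially to $p$. On this path $r(p)\lesssim r\lesssim r(q)$, and the integral of $1/r$ is $\lesssim1+|\ln[r(q)/r(p)]|$. We can therefore fix $\theta=\theta(d)\le1/2$ so small that, on the closure $\overline U$,

$$
\frac{Z(p)}{Z(q)},\ \frac{D(p)}{D(q)}\lesssim\max\Big\{\frac{r(p)}{r(q)},\frac{r(q)}{r(p)}\Big\}^{1/100},\qquad r^{1/100}\lesssim Z,\ \frac D\Delta\lesssim r^{-1/100}. \tag{A2}
$$

For a positive function $w$ define

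$$
Iw(q)=\int_{r(p)\le2r(q)}w(p),\qquad Jw(q)=\int_{r(p)\ge r(q)}w(p).
$$

If $w=Z^aD^br^c$ with $|a|+|b|\le10$, summation over dyadic shells gives

$$
I(wr^{-d})\lesssim w\quad(c\ge1),\qquad J(wr^{-d})\lesssim w\quad(c\le-1). \tag{A3}
$$

We use this only for finitely many values of $c$.

### 2. A convolution estimate

Call a positive function $w$ *moderate* if $w(p)\asymp w(q)$ whenever $1/2\le r(p)/r(q)\le2$. Call it *regular* if, in addition, $|\partial^\alpha w|\lesssim wr^{-|\alpha|}$ for $|\alpha|\le3$.

**Lemma.** *If $w_1,w_2$ are moderate, then $Iw_i\gtrsim w_ir^d$, the functions $Iw_i$ and $w_1*w_2$ are moderate, and*

$$
w_1*w_2\asymp w_1Iw_2+w_2Iw_1+J(w_1w_2). \tag{A4}
$$

*If they are regular, then for $|\alpha|\le3$*

$$
|\partial^\alpha(w_1*w_2)|\lesssim r^{-|\alpha|}(w_1Iw_2+w_2Iw_1)+J(w_1w_2r^{-|\alpha|}), \tag{A5}
$$

*and hence $w_1*w_2$ is regular.*

*Proof.* Fix $q$ and put $\rho=r(q)$. With a smooth cutoff in $r/\rho$, split $w_i=w_i^<+w_i^>$, the two parts being supported in $r\le\rho/4$ and $r\ge\rho/8$.

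The term $w_1^<*w_2^<$ vanishes near $q$. In a mixed term, let the derivatives act on the factor $w_i^>$, whose argument has $r\asymp\rho$. This gives the first term of Eq. (A5). In $w_1^>*w_2^>$ we have $r(p)\asymp r(q-p)$, which gives the integral of $w_1w_2r^{-|\alpha|}$ over $r\ge\rho/8$. Its part with $r\le\rho$ is absorbed by the first term. For $\alpha=0$ no derivatives are used, so this also proves the upper bound in Eq. (A4).

For the lower bound let $B=\{p:\sqrt{\varepsilon(p)}\le\rho/2\}$. The part of $B$ with $\sqrt\varepsilon\ge\rho/4$ has volume $\asymp\rho^d$ and $r\asymp\rho$. The set $\{r\le2\rho\}\setminus B$ has volume $\lesssim\rho^d$ and $r\asymp\rho$. Hence $\int_Bw_i\asymp Iw_i(q)\gtrsim w_i(q)\rho^d$. On $B$ we have $r(q-p)\asymp\rho$, which gives the first two terms of Eq. (A4). The region $r(p)\ge2\rho$ gives the third, up to one shell that is bounded by the first.

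Finally, doubling $\rho$ changes $Iw_i$ by $\lesssim w_i\rho^d$ and $J(w_1w_2)$ by $\lesssim w_1w_2\rho^d$. This proves moderateness. ∎

### 3. Bounds on the self-energies

Let $(Z,D)\in\overline U$. Positive constants are regular, and regularity is preserved by sums, products and reciprocals. By the lemma, $G,H,V,W$ are regular, with constants independent of $\kappa$, $u$ and $\Delta$.

Set $A=IH$. The lemma and Eq. (A2) give, since $d\le5$,

$$
A\gtrsim Hr^d,\qquad A(p)\le A(q)\lesssim A(p)\,[r(q)/r(p)]^2\quad\text{for }r(p)\le r(q). \tag{A6}
$$

Equations (A3) and (A4) give $G*H\gtrsim GA$, $G*G\gtrsim G^2r^d$ and $H*H\lesssim HA$. Consequently

$$
V\lesssim\frac EA\lesssim\frac EH\,r^{-d},\qquad V\lesssim E^2r^{-d},\qquad W\lesssim\frac DA\lesssim E^2r^{-d}. \tag{A7}
$$

By Eq. (A3), $IV\lesssim E/H$, $IV\lesssim E^2$, $IW\lesssim E^2$ and $IG\lesssim Gr^d$.

For each of the pairs $(w_1,w_2)=(V,H),(V,G),(W,G)$ it follows that $w_1Iw_2+w_2Iw_1\lesssim E$ and $w_1w_2\lesssim Er^{-d}$. For $(W,H)$ the same bounds hold with $D$ in place of $E$. Equations (A3) and (A5) then give

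$$
|\partial^\alpha S|\lesssim Z/r\quad(|\alpha|=3),\qquad|\partial^\alpha(W*H)|\lesssim Dr^{-|\alpha|}\quad(1\le|\alpha|\le3). \tag{A8}
$$

At $q_0$ the $J$ terms vanish. Hence $(W*H)(q_0)\lesssim\Delta$, and $|\partial^\alpha S(q_0)|\lesssim1$ for all $|\alpha|\le3$.

Eliminating $m^2$ in favor of $\xi$ turns Eq. (1) into

$$
Z=1+gY,\qquad D=\Delta+g\,W*H,\qquad Y=\frac{S-S(0)+\frac12\kappa^2\partial_1^2S(0)}{r^2}. \tag{A9}
$$

We claim that

$$
|\partial^\alpha Y|\lesssim Zr^{-|\alpha|}\quad(1\le|\alpha|\le3),\qquad|Y(q_0)|\lesssim1. \tag{A10}
$$

Fix $q$ and put $\rho=r(q)$. By symmetry, the average of the Hessian $S''$ over the cubic orbit of $q$ is a multiple $2\zeta$ of the identity. Integrating Eq. (A8) along the paths described above gives

$$
|S''(p)-2\zeta\mathbb 1|\lesssim Z(q)\,[\rho/r(p)]^{1/2}\qquad\text{for }|p|\le|q|. \tag{A11}
$$

The same estimate between $q$ and $q_0$ gives $|\zeta|\lesssim\rho^{-1/2}$. With $\zeta$ held fixed, write

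$$
r(p)^2\,[Y(p)-\zeta]=\big[S(p)-S(0)-\zeta p^2\big]+\kappa^2\big[\tfrac12\partial_1^2S(0)-\zeta\big]+\zeta\big[p^2-\varepsilon(p)\big].
$$

At $p=q$, the derivatives of order $0\le j\le3$ of each term are $\lesssim Z(q)\rho^{2-j}$:

- The first term vanishes at the origin together with its gradient. For $j\le2$ use Eq. (A11) along $p=tq$, where its right-hand side is $\lesssim Z(q)t^{-1/2}$ and is integrable in $t$. For $j=3$ use Eq. (A8).
- The second term is a constant, bounded by Eq. (A11) at $p=0$.
- The third term has derivatives $\lesssim\rho^{7/2-j}$, and Eq. (A2) applies.

Dividing by $r^2$ proves Eq. (A10).

### 4. Existence and continuation

We use the Leray-Schauder theorem [17] in the following form. Let $U$ be a bounded open subset of a Banach space, and let $(s,x)\mapsto T_s(x)$ be continuous on $[0,1]\times\overline U$ with relatively compact range. Suppose that $T_0$ is constant with value in $U$, and that no $T_s$ has a fixed point on $\partial U$. Then $T_1$ has a fixed point in $U$.

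Take $T_s(Z,D)=(1+sgY,\ \Delta+sg\,W*H)$. At fixed $\kappa$ and $\Delta$, the set $U$ is open and bounded in the space of symmetric $C^3$ pairs, and $Z,D$ are bounded away from zero on $\overline U$. Convolution on the torus is a bounded bilinear map from $C^3\times C^3$ to $C^6$. This gives continuity and compactness.

By Eqs. (A8) and (A10), a fixed point in $\overline U$ satisfies Eq. (A1) with $\theta$ replaced by $Cg$, where $C=C(d)$. For $Cg\le\theta/2$ it cannot lie on $\partial U$. Equation (A9) therefore has a solution in $U$. It is smooth by iteration, and Eq. (1) at $q=0$ defines $m^2$.

Along a $C^3$-continuous branch of solutions, $\kappa$, $Z$ and $D$ vary continuously. Condition (A1) is open, and the improvement from $\theta$ to $\theta/2$ makes it closed as well. A branch that meets $U$ therefore stays in $U$.

Equation (A11) with $q=q_0$ gives $|S(0)|\lesssim1$. For $d=5$, Eq. (A2) gives $\int_q(G+H)\lesssim1+\Delta$, and $E(0)=\kappa^2Z(0)\to0$ as $\kappa\to0$. This proves the last statement of Theorem 2.

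## Appendix B: Bound on the lattice replicon

Consider any solution in $U$. We apply the Schur test (4) with

$$
\psi=HA^{-1/2},\qquad G^{-2}\psi=DA^{-1/2}.
$$

We first show that $D$ is decreasing up to a constant. Appendix A gives $J(WH)\lesssim W*H\lesssim D+J(WH)$. Inserting this in $D=\Delta+g\,W*H$, for $g$ small enough, yields $D\asymp\Delta+gJ(WH)$. Since $J(WH)$ is nonincreasing in $r$,

$$
D(p)\lesssim D(q)\qquad\text{for }r(p)\ge r(q). \tag{B1}
$$

Next let $M(t)=\int_{r\le t}H$. This function is continuous and nondecreasing, and $A=M(2r)\ge M(r)$. Using $M$ as the integration variable gives

$$
I\psi\le\int_0^{A}\frac{dM}{M^{1/2}}=2A^{1/2},\qquad J(HA^{-3/2})\le A^{-1/2}+\int_A^\infty\frac{dM}{M^{3/2}}=3A^{-1/2}. \tag{B2}
$$

The separate term $A^{-1/2}$ bounds the shell $r(q)\le r\le2r(q)$. Together with Eq. (B1), this gives $J(DHA^{-3/2})\lesssim DA^{-1/2}$.

For the first term of $\mathcal B\psi$, Eqs. (A4) and (A7) give

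$$
W*\psi\lesssim\frac DA\,A^{1/2}+\psi E^2+J(DHA^{-3/2})\lesssim DA^{-1/2}. \tag{B3}
$$

For the second term, $J(H^2)\lesssim H^2r^d\lesssim HA$ gives

$$
H*\psi\lesssim HA^{1/2}+\psi A+A^{-1/2}J(H^2)\lesssim HA^{1/2}.
$$

Hence $V^2(H*\psi)\lesssim\varphi$, where $\varphi=DA^{-3/2}$ is moderate. For $r(p)\le2r(q)$, Eqs. (A6) and (A7) give

$$
\varphi(p)\lesssim E(p)^2\,r(p)^{-d-1}\,r(q)\,A(q)^{-1/2}.
$$

By Eq. (A3), $I\varphi\lesssim E^2A^{-1/2}$. One more use of Eq. (A4) yields

$$
H*\varphi\lesssim HE^2A^{-1/2}+\varphi A+J(DHA^{-3/2})\lesssim DA^{-1/2}. \tag{B4}
$$

Equations (B3) and (B4) show that $\mathcal B\psi\lesssim G^{-2}\psi$. The Schur test gives $\|K\|\le C_0/N$, with $C_0$ independent of $u$, $\Delta$ and $\xi$. Taking $N_0\ge2C_0$, and large enough for the conditions on $g$ above in all three dimensions, completes the proof of Theorem 2. ∎
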